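\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calS}{\mathcal S}
\newcommand{\calH}{\mathcal H}
\newcommand{\calV}{\mathcal V}
\newcommand{\calE}{\mathcal E}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Globally Optimal Cross-learning in Reproducing Kernel Hilbert Spaces and the Cost of Adding a Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross-learning trains $N$ policies in a reproducing kernel Hilbert space, one per task, while keeping them within distance $\epsilon$ of a central policy. Its known guarantee is approximate stationarity of each task with the center held fixed. We strengthen this guarantee and determine when sharing a center saves samples, assuming only bounded rewards of the tasks. For Gaussian kernels, we find a jointly $\alpha$-stationary point, with every task policy also $\alpha$-optimal in its ball, from $\tilde O(\alpha^{-3}+N\alpha^{-2})$ transitions. Variance-reduced policy gradient spends order $N\alpha^{-3}$. For any continuous kernel and centers of norm at most $R$, we find a global $\alpha$-optimum from $\tilde O([\Neff\Lambda(R+\epsilon)+N\Lambda(\epsilon)]\alpha^{-2})$ transitions. Here $\Lambda$ is an explicit series of Gram determinants, and $\Neff\le N$ is polylogarithmic for Gaussian kernels. We prove that both appearances of $\Lambda$ are necessary for every kernel, up to a constant rescaling of the radii. We also construct kernels that force a factor $\min\{N,\alpha^{-2}\}$ in the first term.
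\end{abstract}

\section{Introduction}

An agent that learns related tasks together should need less experience per task than one that learns them in isolation. Cross-learning, introduced by Cervi\~no, Bazerque, Calvo-Fullana and Ribeiro \cite{cross}, pursues this goal by keeping $N$ task policies in a reproducing kernel Hilbert space (RKHS) within distance $\epsilon$ of a common center. Their Theorem~1 concerns projected stochastic gradient ascent. It states that, with probability $1-\delta$, the first-order gap of every task at the stopping time is at most $\alpha+2\epsilon\max_i\sigma_i/\sqrt{\delta b_i}$, where $b_i$ is a batch size and $\sigma_i^2$ a gradient variance. It leaves open how good the policies are, whether the center is stationary, and whether the center saves any samples.

Single-task rates are now better understood. Variance reduction reaches an $\alpha$-stationary point with $O(\alpha^{-3})$ trajectories \cite{xu,paczolay}, an exponent that is optimal in a black-box model \cite{paczolay}. On $N$ tasks these methods spend order $N\alpha^{-3}$. The cost can be divided among tasks that use one policy \cite{wang}, which is the case $\epsilon=0$. The rate $\tilde O(\alpha^{-2})$ is known for stationarity when importance weights have uniformly bounded variance \cite{montenegro}. It is known for global optimality under gradient domination or Fisher nondegeneracy, up to an approximation error that more data do not remove \cite{fatkhullin,cesani}. Without such conditions one can maximize an off-policy estimate over the policy class \cite{kearns,peshkin}, at a price that is in general exponential in the horizon. For deterministic policy classes and a simulator, this price is characterized in \cite{jia}. None of these results covers the nested structure of cross-learning, where the value of a center is an average of $N$ nonconcave maxima.

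In this work we separate the cost of locating the center from the cost of adding a task. Theorem~\ref{thm:main} recovers the conclusion of \cite{cross}, with a different algorithm and with polylogarithmic dependence on $1/\delta$. It adds global optimality over centers of a given norm and joint stationarity for an unconstrained center. In both cases an additional task costs $\tilde O(\alpha^{-2})$ transitions. Theorems~\ref{thm:lower} and~\ref{thm:rough} are lower bounds for global optimality. They nearly match Theorem~\ref{thm:main} for Gaussian kernels, where the two costs add, and for a family of rough kernels, where they do not. Our results concern samples. The algorithm solves finite-dimensional nonconvex programs, and we make no claim about its running time.

Several ingredients are borrowed. Exploration perturbs the policy itself, as in \cite{sehnke}, and its analysis starts from the log-loss bound for Gaussian processes \cite{seeger}. A link between log-loss and volumes appears in \cite{mourtada}. Uniform estimation follows the PAC-Bayesian method of \cite{catoni}. The center is evaluated by multilevel Monte Carlo, used for averages of maxima in \cite{giles}, and is made stationary by Ekeland's penalty \cite{ekeland}. The last lower bound adapts the sparse parity systems of \cite{bot}.

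Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:estimate} estimates one task on a whole ball of policies, and Section~\ref{sec:algorithm} builds the algorithm from these estimates. Section~\ref{sec:convergence} gives its guarantees, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conclusions} concludes. Longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

Each task $i=1,\dots,N$ is a Markov decision process with states in a compact set $\calS\subset\R^q$ and actions in $\R^p$. Its initial law and measurable transition probabilities are arbitrary and unknown. Given a positive semidefinite kernel $\kappa$ on $\calS$, let $\calH$ consist of the functions $h:\calS\to\R^p$ with coordinates in its RKHS. The squared norm $\|h\|^2$ is the sum over coordinates. Policy $h$ plays $a_t=h(s_t)+n_t$ with independent Gaussian noise, and earns
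\[
U_i(h)=\E\Big[\sum_{t\ge0}\gamma^t r_i(s_t,a_t)\,\Big|\,h\Big].
\]
We write $T=1/(1-\gamma)$, $\|h\|_\infty=\sup_s|h(s)|$, and $B(g,\rho)$ for a closed ball in $\calH$. The letters $c$ and $C$ denote positive universal constants.

\begin{assumption}\label{as:main}
The kernel is continuous with $\max_s\kappa(s,s)=1$, the rewards satisfy $|r_i|\le1-\gamma$, and $n_t\sim\mathcal N(0,I)$.
\end{assumption}

This assumption is in force throughout. Bounded rewards are the condition offered in \cite{cross} as sufficient for its hypotheses on the gradients. The constants fix units, so that $|U_i|\le1$ and $\|h\|_\infty\le\|h\|$. Other noise covariances are covered in Remark~\ref{rem:scope}.

\subsection{Cross-learning}

The problem of \cite{cross}, divided by $N$, is
\begin{equation}\tag{PCL}\label{pcl}
\max_{h_i,g\in\calH}\ F(\mathbf h)=\frac1N\sum_{i=1}^NU_i(h_i)\quad\text{s.t. }\|h_i-g\|\le\epsilon .
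\end{equation}
The value of a center for one task, its average value, and the best value over centers of norm at most $R$ are
\begin{gather*}
G_i(g)=\sup_{h\in B(g,\epsilon)}U_i(h),\qquad G=\frac1N\sum_iG_i,\\
F_R^\star=\sup_{\|g\|\le R}G(g).
\end{gather*}

\begin{definition}
A feasible $(\mathbf h,g)$ is a joint $\alpha$-first-order stationary point ($\alpha$-FOSP) if
\begin{align}
\langle\nabla U_i(h_i),h-h_i\rangle&\le\alpha\quad\forall i,\ \forall h\in B(g,\epsilon),\label{eq:gap}\\
\Big\|\frac1N\sum_i\nabla U_i(h_i)\Big\|&\le\alpha.\label{eq:center}
\end{align}
\end{definition}

Condition \eqref{eq:gap} is the one addressed in \cite[Theorem 1]{cross}, whose proof compares $h_i$ with policies in the ball around the current center. Condition \eqref{eq:center} concerns moving the center together with all task policies. For $\alpha=0$, the two are exactly the first-order conditions of \eqref{pcl}.

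\subsection{Complexity of the Kernel}

Let $V_k$ be the largest determinant of a $k\times k$ Gram matrix $[\kappa(s_j,s_l)]$, with $V_0=1$, and put
\[
\calV(x)=\sum_{k\ge0}\frac{V_kx^k}{k!},\qquad
\Lambda(\rho)=\big[2e\,\calV(60T\rho^2)\big]^{p/2}.
\]
Hadamard's inequality gives $V_k\le1$, so $\Lambda(\rho)\le(2e)^{p/2}e^{30pT\rho^2}$. Let $\calE(\rho,u)$ be one plus the logarithm of the smallest size of a $u$-net of $B(0,\rho)$ in $\|\cdot\|_\infty$, made of finite kernel expansions in that ball. It is finite because the ball is bounded and equicontinuous. Both quantities are small for the kernels used in \cite{cross}.

\begin{proposition}\label{prop:gauss}
For a Gaussian kernel, $\log\Lambda(\rho)=O(p\log^{q+1}(2+T\rho^2))$ and $\calE(\rho,u)=O(p\log^{q+1}(2+\rho/u))$. The constants depend only on $\calS$ and the kernel.
\end{proposition}
\begin{proof}
After a linear change of variables, the kernel has features $e^{-|s|^2/2}s^{\mathbf j}/\sqrt{\mathbf j!}$ indexed by multi-indices. Those of degree at least $j$ have squared norm at most $|s|^{2j}/j!$. Hence, for $u\le1$, every $\kappa(s,\cdot)$ is within $u$ of a subspace of dimension at most $d(u)=O(\log^q(2/u))$.

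Let $x\ge1$ and $d=d(x^{-1/2})$. A $k\times k$ Gram matrix is the sum of two positive semidefinite matrices. One has rank at most $d$ and trace at most $k$, and the other has trace at most $k/x$. Thus
\[
\det(xK)\le\det(I+xK)\le(1+xk/d)^de^k\le x^de^{2k},
\]
and $\calV(x)\le e^{e^2}x^d$. For the net, assume $u<\rho$ and project each coordinate of $h$ on the subspace for $u/(4\rho)$. This changes $h$ by at most $u/4$ uniformly. Cover the projected ball at scale $u/4$ with $(1+8\rho/u)^{p\,d(u/(4\rho))}$ points, and approximate these by finite expansions.
\end{proof}

\section{Off-policy Estimation of the Returns}\label{sec:estimate}

Fix a task and write $U=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}u_t$. Here $u_t(h)$ is the mean under $h$ of $Y=Tr(s_{t-1},a_{t-1})\in[-1,1]$. The likelihood-ratio formula and Cauchy--Schwarz give
\begin{equation}\label{eq:lip}
|\langle\nabla u_t(h),v\rangle|=\Big|\E\Big[Y\sum_{l<t}n_l^\top v(s_l)\Big]\Big|\le\sqrt t\,\|v\|_\infty .
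\end{equation}
By Jensen's inequality, $U_i$, and hence $G_i$ and $G$, are $\sqrt T$-Lipschitz in $\|\cdot\|_\infty$.

To estimate $u_t$ on $B(g,\rho)$, put $D=pt$. For a trajectory of length $t$, let $K$ be the Gram matrix of its states. Let $y\in\R^D$ stack the vectors $a_l-g(s_l)$, and let $\Phi w$ stack the vectors $w(s_l)$, so that $\Phi\Phi^*=K\otimes I_p$. Define
\[
\mu=\frac1t\sum_{j=1}^t\mathcal N\Big(y;0,\big(1+\tfrac1D\big)I+\frac{\rho^2}{pj}K\otimes I_p\Big).
\]
The \emph{exploration policy} draws $j$ uniformly. It then draws each block of $y$ from its conditional law, given the earlier blocks, under the $j$th Gaussian. This needs only the states visited so far, and the conditional densities multiply to the joint one. The transition probabilities cancel, so the likelihood ratio of policy $g+w$ is
\[
\ell(w)=\mathcal N(y;\Phi w,I)/\mu .
\]

\begin{proposition}\label{prop:weights}
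For every trajectory and every $\|w\|\le\rho$,
\[
\ell(w)\exp\Big(\frac{|y-\Phi w|^2}{2D+2}\Big)\le W_t:=e\,t\,\gamma^{-(t-1)/2}\Lambda(\rho).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:weights}.\end{proof}

The weights therefore grow more slowly than the discount decays, whatever the radius. Algorithm~\ref{alg:estimate} exploits this by estimating later rewards less accurately.

\begin{algorithm}[t]
\caption{Estimate on $B(g,\rho)$, accuracy $\beta$, failure probability $\delta$}\label{alg:estimate}
\begin{algorithmic}[1]
\State Set $\beta_t=\frac\beta2\gamma^{-(t-1)/2}$, and $\hat u_t=0$ whenever $\beta_t\ge1$
\For{each $t$ with $\beta_t<1$}
\State Set $A_t=64p^2t^2\rho^2+1+\log(3t(t+1)/\delta)$
\State Collect $\lceil36A_tW_t/\beta_t^2\rceil$ exploration trajectories of length $t$
\State Let $\hat u_t(g+w)$ be their average of $Y\ell(w)$
\EndFor
\State \Return $\hat U=(1-\gamma)\sum_t\gamma^{t-1}\hat u_t$
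\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:uniform}
For $\rho>0$ and $\beta,\delta\in(0,1)$, Algorithm~\ref{alg:estimate} uses at most $CT^5(1+p\rho)^2\Lambda(\rho)\log(3/\delta)/\beta^2$ transitions. With probability at least $1-\delta$, everywhere on $B(g,\rho)$,
\[
|\hat U-U|\le\beta,\qquad\|\nabla\hat U-\nabla U\|\le32pT\beta .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:uniform}.\end{proof}

\section{Cross-learning Algorithm}\label{sec:algorithm}

The algorithm first locates a center, using as few tasks as it can. Only then does it visit every task, on a small ball.

\subsection{Searching for the Central Policy}

The routine $\textsc{Search}(g_0,\beta,\delta)$ estimates $G$ on a smallest $(\beta/\sqrt T)$-net of $B(g_0,R)$. Put $\calE=\calE(R,\beta/\sqrt T)$. A run of Algorithm~\ref{alg:estimate} on $B(g_0,R+\epsilon)$ yields
\[
\hat G_i(g)=\max_{\|d\|\le\epsilon}\hat U_i(g+d),
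\]
which has the same accuracy as $\hat U_i$. If $N\le\calE$, let $\hat G$ average these over all tasks, each run with accuracy $\beta$ and failure probability $\delta/N$.

If $N>\calE$, we combine many crude runs with a few accurate ones. Set $J=\lceil\log_2(2/\beta)\rceil$, $M=\lceil72J(\calE+\log(4/\delta))/\beta^2\rceil$ and $M_j=\lceil4^{-j}M\rceil$. Draw tasks $i(j,l)$ independently and uniformly, and let
\begin{equation}\label{eq:mlmc}
\hat G=\sum_{j=1}^J\frac1{M_j}\sum_{l=1}^{M_j}\Big(\hat G^{(j)}_{i(j,l)}-\hat G^{(j-1)}_{i(j,l)}\Big).
\end{equation}
Here $\hat G_i^{(0)}=0$. Every other $\hat G_i^{(j)}$ comes from a fresh run with accuracy $2^{-j}$ and failure probability $\delta/(6M)$. In both cases, the routine returns a maximizer of $\hat G$ on the net and the maximum value.

\subsection{Adapting to the Tasks}

Algorithm~\ref{alg:main} has two modes. The \emph{bounded} mode keeps the center in $B(0,R)$. The \emph{free} mode treats \eqref{pcl} as stated, and repeats the search until it stops improving. With $\varrho=T^{-1/2}$, it ends by solving
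\begin{equation}\label{eq:final}
\max_{\|g-\hat g\|\le\varrho,\ \|d_i\|\le\epsilon}\ \frac1N\sum_i\hat U_i(g+d_i)-\frac{9\beta}\varrho\|g-\hat g\|.
\end{equation}
Each $\hat U_i$ depends on finitely many values of the policy. Projecting on the corresponding kernel sections preserves these values and does not increase norms. Hence all the maxima are attained, and the outputs can be taken to be finite kernel expansions.

\begin{algorithm}[t]
\caption{Cross-learning with a shared search}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\beta=\alpha/(64(1+\epsilon)pT)$
\If{bounded mode}
\State Let $g$ be the center returned by $\textsc{Search}(0,\beta,\delta/2)$
\State Estimate each $U_i$ on $B(g,\epsilon)$ with $(\beta,\delta/(2N))$
\State Let $h_i$ maximize $\hat U_i$ on $B(g,\epsilon)$
\Else
\State Set $g^0=0$ and $k_{\max}=\lceil6/\beta\rceil$
\For{$k=0,\dots,k_{\max}-1$}
\State $(g^{k+1},v^{k+1})=\textsc{Search}(g^k,\beta,\delta/(2k_{\max}))$
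\State Set $\hat g=g^k$; exit if $k\ge1$ and $v^{k+1}\le v^k+\beta$
\EndFor
\State Estimate each $U_i$ on $B(\hat g,\epsilon+\varrho)$ with $(\beta,\delta/(2N))$
\State Solve \eqref{eq:final} and set $h_i=g+d_i$
\EndIf
\State \Return $(\mathbf h,g)$
\end{algorithmic}
\end{algorithm}

\section{Convergence of the Cross-learning Algorithm}\label{sec:convergence}

Throughout this section $R,\epsilon>0$, and
\begin{align*}
\Neff&=\min\{N,\calE(R,\beta/\sqrt T)\},\\
L&=Cp^2T^5(1+R+\epsilon)^2\log^4\frac{3N}{\beta\delta}.
\end{align*}
We first show that a search costs no more than solving about $\Neff$ tasks.

\begin{lemma}\label{lem:search}
For $\beta,\delta\in(0,1)$, $\textsc{Search}(g_0,\beta,\delta)$ uses at most $L\Neff\Lambda(R+\epsilon)/\beta^2$ transitions. With probability at least $1-\delta$, its output $(g,v)$ satisfies
\[
|v-G(g)|\le\beta,\qquad G(g)\ge\sup_{B(g_0,R)}G-3\beta .
\]
\end{lemma}
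\begin{proof}See Appendix~\ref{app:search}.\end{proof}

Combining the search with one estimate per task gives our main result.

\begin{theorem}\label{thm:main}
Let $\alpha,\delta\in(0,1)$ and $\beta=\alpha/(64(1+\epsilon)pT)$. In the free mode, assume $R\ge T^{-1/2}$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a feasible point that satisfies \eqref{eq:gap} and
\begin{equation}\label{eq:global}
F(\mathbf h)\ge F_R^\star-\alpha,\qquad U_i(h_i)\ge G_i(g)-\alpha\quad\forall i .
\end{equation}
(a) In the bounded mode $\|g\|\le R$, and the number of transitions is at most
\[
L\,\frac{\Neff\Lambda(R+\epsilon)+N\Lambda(\epsilon)}{\beta^2}.
\]
(b) In the free mode, on the same event, the output is also a joint $\alpha$-FOSP. The number of transitions is at most
\[
L\Big[\frac{\Neff\Lambda(R+\epsilon)}{\beta^3}+\frac{N\Lambda(\epsilon+T^{-1/2})}{\beta^2}\Big].
\]
\end{theorem}
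\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For a Gaussian kernel, Proposition~\ref{prop:gauss} makes $\Neff$ polylogarithmic and $\Lambda$ quasi-polynomial in the horizon and the radius. With the other parameters fixed, part (b) then costs $\tilde O(\alpha^{-3}+N\alpha^{-2})$. This improves on $N\alpha^{-3}$ by a factor $\min\{N,1/\alpha\}$, up to logarithms, and has a stronger conclusion. For every kernel, if \eqref{pcl} has a solution with $\|g\|\le R$, then \eqref{eq:global} says that we solve \eqref{pcl} to accuracy $\alpha$.

\begin{remark}\label{rem:scope}
Any nonsingular noise covariance can be rescaled so that $\Sigma\succeq I$. Theorem~\ref{thm:main} then holds unchanged if Algorithm~\ref{alg:estimate} is applied to the whitened actions and policies, since multiplication by $\Sigma^{-1/2}$ increases no norm.
\end{remark}

\begin{remark}
For rough kernels, $\Lambda(\rho)$ can be exponential in $pT\rho^2$, whereas gradient methods reach stationarity with polynomial constants. The next section shows that this is the price of \eqref{eq:global}. If $\epsilon\le R=T^{-1/2}$, every $\Lambda$ in Theorem~\ref{thm:main} is at most $C^p$.
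\end{remark}

\section{Lower Bounds}\label{sec:lower}

We now give the learner more power. It may adaptively query any task at any state and action, observing one transition per query. It has a budget of $n$ queries, and must achieve average return at least $F_R^\star-\alpha$ with probability at least $3/4$ on every collection of tasks. We assume $\gamma\ge1/2$.

\begin{theorem}\label{thm:lower}
Suppose that $\calS$ has no isolated points. For every kernel and $R,\epsilon\ge0$, even if arbitrary policies may be returned,
\begin{enumerate}
\item $n\ge c\,\Lambda(c(R+\epsilon))/\alpha^2$ whenever $T(R+\epsilon)^2\ge C$ and $\alpha\le c/\Lambda(R+\epsilon)$;
\item $n\ge c\,N\Lambda(c\epsilon)/\alpha^2$ whenever $T\epsilon^2\ge C$ and $\alpha\le c/\Lambda(\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For Gaussian kernels, these bounds match Theorem~\ref{thm:main}(a) up to a constant rescaling of the radii, polynomial factors in $p,T,R,\epsilon$, and logarithms. The same holds for any kernel when $N$ is fixed, or when $N$ is so large that the second term dominates. In between lies the factor $\Neff$, and it cannot be removed.

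\begin{theorem}\label{thm:rough}
Let $p=1$, $\epsilon=1$ and $R\ge C$. There are $N_0$ and $\alpha_0$, depending on $R$ and $T$, with the following property. For $N\ge N_0$ and $\alpha\le\alpha_0$, there is a kernel for which every learner returning a feasible point with $\|g\|\le R$ needs
\[
n\ge c\min\{N,\alpha^{-2}\}\,e^{cTR^2}/\alpha^2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rough}.\end{proof}

This kernel has $d$ orthonormal features, where $TR^2\le d\le\lceil TR^2\rceil+\alpha^{-2}$. Rounding coordinates toward zero to multiples of $u$ gives $\calE(R,u)\le1+(R/u)^2\log(2d+1)$. For $T\ge C$, Theorems~\ref{thm:main}--\ref{thm:rough} therefore identify its sample complexity as
\[
\alpha^{-2}\Big[\min\{N,\alpha^{-2}\}\,e^{\Theta(TR^2)}+Ne^{\Theta(T)}\Big],
\]
up to logarithms and polynomial factors in $T$ and $R$. Each of the first $\alpha^{-2}$ tasks pays for exploring the large ball. Later tasks pay only for the small one.

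\section{Conclusions}\label{sec:conclusions}

We have strengthened the guarantee of cross-learning to global optimality over bounded centers and joint stationarity over unconstrained ones. An additional task costs $\tilde O(\alpha^{-2})$ transitions, and the kernel determines how many tasks must take part in finding the center. We have not shown that the shared $\alpha^{-3}$ term in Theorem~\ref{thm:main}(b) is optimal, nor that $\Neff$ is sharp for every kernel. Efficient computation and dictionary pruning also remain open.

\appendices

\section{Proof of Proposition~\ref{prop:weights}}\label{app:weights}

Let $v=1+1/D$ and $P(z)=\det(I+zK)=\sum_kE_kz^k$. We use the ridge regression identity
\[
y^\top(vI+z\Phi\Phi^*)^{-1}y=\min_w\Big\{\frac{|y-\Phi w|^2}v+\frac{\|w\|^2}z\Big\}.
\]
Also, $\det(vI+z\Phi\Phi^*)\le eP(z)^p$ and $1-1/v=1/(D+1)$. Keeping one term of $\mu$, the quantity to be bounded is at most
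\begin{equation}\label{eq:minj}
t\sqrt e\min_{1\le j\le t}\big[e^jP(x/j)\big]^{p/2},\qquad x=\rho^2/p .
\end{equation}

Let $\psi(z)=zP'(z)/P(z)=\sum_lz\lambda_l/(1+z\lambda_l)$, where $\lambda_l$ are the eigenvalues of $K$. This function is nondecreasing, is less than $t$, and satisfies $\psi(Az)\le A\psi(z)$ for $A\ge1$. Take the smallest $j\ge1$ with $\psi(x/j)\le j$, and put $z=x/j$. Then $j\le t$, and minimality gives $\psi(2z)\ge j-1$. Since $\psi$ is the derivative of $\log P$ in $\log z$,
\[
e^jP(z)\le e^jP(2z)\le eP(2ez).
\]
The probabilities $E_k(2ez)^k/P(2ez)$ have mean $\psi(2ez)\le2ej$. At least half of their mass is thus on $k\le4ej$. For such $k\ge1$ we have $2ez\le60x/k$, so
\[
e^jP(z)\le2e\sum_kE_k(60x)^k/k! .
\]
Finally, $E_k$ is the sum of the principal $k\times k$ minors of $K$, so $E_k\le t^kV_k/k!\le e^{t/(pT)}(pT)^kV_k$. Hence \eqref{eq:minj} is at most $t\sqrt e\,e^{t/(2T)}\Lambda(\rho)$. This is at most $W_t$ because $e^{1/T}\le\min\{e,1/\gamma\}$.\hfill$\square$

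\section{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}

Fix $t$ with $\beta_t<1$, and let $n$ be its number of trajectories. Write $\E$ and $\hat\E$ for the population and empirical means under exploration. Extend $\ell$ holomorphically to complex arguments by writing its exponent as $-(y-\Phi w)^\top(y-\Phi w)/2$. Put $\sigma=1/(8D)$, and consider points
\begin{equation}\label{eq:omega}
\omega=w+\zeta v,\qquad\|w\|\le\rho,\quad\|v\|\le1,\quad|\zeta|\le\sigma,
\end{equation}
with $w,v\in\calH$ and $\zeta\in\mathbb C$.

\emph{Gaussian perturbation.} Identify $\calH$ with a sequence space through an orthonormal basis. Let $Z$ have independent coordinates with independent standard normal real and imaginary parts, and let $\nu_\omega$ be the law of $\omega+\sigma Z$. Then
\[
\mathrm{KL}(\nu_\omega\|\nu_0)=\|\omega\|^2/(2\sigma^2)\le64D^2\rho^2+1 .
\]
The series $\Phi Z$ converges almost surely, with independent $\mathcal N(0,K\otimes I_p)$ real and imaginary parts.

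Put $\xi=y-\Phi w$. If $\Phi\theta=\Phi w+\Delta$, then
\begin{align}
|\ell(\theta)|^2&=\ell(w)^2\exp\big(2\xi^\top\re\Delta-|\re\Delta|^2+|\mathrm{Im}\,\Delta|^2\big)\notag\\
&\le\ell(w)^2\exp\big(|\xi|^2/(2D+2)+(2D+2)|\Delta|^2\big)\notag\\
&\le W_t\,\ell(w)\exp(4D|\Delta|^2),\label{eq:complex}
\end{align}
by Proposition~\ref{prop:weights}. For $\Delta=\zeta\Phi v+\sigma\Phi Z$ we have $4D|\Delta|^2\le1/8+|\Phi Z|^2/(8D)$. The matrix $K\otimes I_p$ has trace at most $D$, so the mean of $e^{|\Phi Z|^2/(8D)}$ over $Z$ is $\det(I-K\otimes I_p/(4D))^{-1}\le e^{1/2}$. Therefore
\begin{equation}\label{eq:moments}
\int|\ell|^2d\nu_\omega\le2W_t\ell(w),\qquad\int\ell\,d\nu_\omega=\ell(\omega).
\end{equation}
The second identity is the mean value property of holomorphic functions, since the law of $Z$ is invariant under multiplication by $e^{\mathrm i\phi}$.

\emph{Uniform deviation.} Let $X(\theta)=Y'\re\ell(\theta)$, where $Y'$ is $Y$, $-Y$ or $1$. By \eqref{eq:moments}, $\E X(\theta)^2$ is finite for $\nu_0$-almost every $\theta$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$, gives $\E e^{\Psi(\theta)}\le1$ for
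\[
\Psi=n\lambda(\hat\E-\E)X-\tfrac12n\lambda^2(\hat\E+\E)X^2 .
\]
Put $\delta_t=\delta/(t(t+1))$. By Markov's inequality, with probability at least $1-\delta_t$ we have $\int e^\Psi d\nu_0\le3/\delta_t$ for all three choices of $Y'$. The Donsker--Varadhan inequality
\[
\int\Psi\,d\nu\le\mathrm{KL}(\nu\|\nu_0)+\log\int e^\Psi d\nu_0
\]
then gives $\int\Psi\,d\nu_\omega\le A_t$ for all points \eqref{eq:omega} at once.

Take $\lambda=\sqrt{A_t/(nW_t)}$ and $b=\lambda W_t\le\beta_t/6$. From \eqref{eq:moments} and $\E\ell(w)=1$,
\[
(\hat\E-\E)[Y'\re\ell(\omega)]\le b\,(\hat\E\ell(w)+2).
\]
With $Y'=1$ and $\zeta=0$, this shows $\hat\E\ell(w)\le4$. Hence the function $f(\zeta)=(\hat\E-\E)[Y\ell(w+\zeta v)]$ satisfies $|\re f|\le\beta_t$ for $|\zeta|\le\sigma$. It is entire by \eqref{eq:complex} and dominated convergence, and it equals $(\hat u_t-u_t)(g+w+\zeta v)$ for real $\zeta$. Since
\[
f'(0)=\frac1{\pi\sigma}\int_0^{2\pi}\re f(\sigma e^{\mathrm i\phi})\,e^{-\mathrm i\phi}\,d\phi,
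\]
we obtain $|\hat u_t-u_t|\le\beta_t$ and $\|\nabla\hat u_t-\nabla u_t\|\le16pt\beta_t$ on the ball. If $\beta_t\ge1$, these bounds follow from $|u_t|\le1$ and \eqref{eq:lip}.

\emph{Summation.} We have $\sum_t\delta_t=\delta$ and
\[
(1-\gamma)\sum_t\gamma^{t-1}\beta_t\le\beta,\qquad(1-\gamma)\sum_tt\gamma^{t-1}\beta_t\le2T\beta .
\]
This proves both error bounds. Length $t$ uses at most $Ct^4\gamma^{(t-1)/2}(1+p\rho)^2\Lambda(\rho)\log(3/\delta)/\beta^2$ transitions, and $\sum_tt^4\gamma^{(t-1)/2}\le CT^5$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

The value $G$ at any point of the ball is within $\beta$ of its value at a net point. It thus suffices to prove $|\hat G-G|\le\beta$ on the net. If $N\le\calE$, this and the cost follow from Proposition~\ref{prop:uniform}.

Otherwise, \eqref{eq:mlmc} uses at most $3M$ runs, and all are accurate except with probability $\delta/2$. For the analysis, clip each $\hat G_i^{(j)}(g)$ to the interval of radius $2^{-j}$ around $G_i(g)$. This changes nothing when the runs are accurate, or when $j=0$.

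The clipped differences are independent and bounded by $3\cdot2^{-j}$ in absolute value. Their expectations telescope, so the clipped version of $\hat G(g)$ has mean within $2^{-J}\le\beta/2$ of $G(g)$. Its summands have squared ranges adding up to at most $\sum_j36\cdot4^{-j}/M_j\le36J/M$. By Hoeffding's inequality, it deviates from its mean by more than $\beta/2$ with probability at most
\[
2e^{-\beta^2M/(72J)}\le e^{-\calE}\delta/2 .
\]
A union bound over the net proves the accuracy.

By Proposition~\ref{prop:uniform}, the cost is at most
\[
CT^5p^2(1+R+\epsilon)^2\Lambda(R+\epsilon)\log(18M/\delta)\sum_j4^jM_j .
\]
Here $\sum_j4^jM_j\le JM+C/\beta^2$. Substituting $J$ and $M$, and using $\calE<N$ inside the logarithms, gives the claim.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Every call uses fresh data, so its guarantee holds conditionally on the past. With probability at least $1-\delta$ all calls succeed, and we work on this event. The budgets follow by adding those of Lemma~\ref{lem:search} and Proposition~\ref{prop:uniform}, with at most $\lceil6/\beta\rceil$ searches in the free mode.

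In both modes, $h_i$ maximizes $\hat U_i$ on $B(g,\epsilon)$. Hence $U_i(h_i)\ge G_i(g)-2\beta$. For $h$ in this ball we also have $\langle\nabla\hat U_i(h_i),h-h_i\rangle\le0$, so
\[
\langle\nabla U_i(h_i),h-h_i\rangle\le2\epsilon\cdot32pT\beta\le\alpha .
\]
In the bounded mode, $F(\mathbf h)\ge G(g)-2\beta\ge F_R^\star-5\beta$. This proves (a).

In the free mode, the values $v^k$ lie in $[-1-\beta,1+\beta]$ and increase by more than $\beta$ until the exit test is met. The test is therefore met within $k_{\max}$ calls. At that point $\hat g=g^k$, and Lemma~\ref{lem:search} gives
\begin{align*}
\sup_{B(\hat g,R)}G&\le v^{k+1}+4\beta\le v^k+5\beta\le G(\hat g)+6\beta,\\
G(\hat g)&\ge v^k-\beta\ge v^1-\beta\ge F_R^\star-5\beta .
\end{align*}
Taking $g=\hat g$ shows that the value of \eqref{eq:final} is at least $G(\hat g)-\beta$. Thus $F(\mathbf h)\ge G(\hat g)-2\beta\ge F_R^\star-7\beta$.

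If $\|g-\hat g\|=\varrho\le R$, the objective of \eqref{eq:final} is at most $G(\hat g)+6\beta+\beta-9\beta$, which is below the optimal value. The optimal $g$ is therefore interior. Varying it with the $d_i$ fixed gives $\|\frac1N\sum_i\nabla\hat U_i(h_i)\|\le9\beta/\varrho$. The left side of \eqref{eq:center} is then at most $9\beta\sqrt T+32pT\beta\le\alpha$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Corridors.} Our tasks pass through disjoint open sets $O_0,\dots,O_{t-1}$, and the state in $O_l$ records the first $l$ actions. This is possible because each $O_l$ is an uncountable Borel set. It is therefore Borel isomorphic to every Euclidean space of positive dimension \cite[Theorem 15.6]{kechris}.

The last action leads to an absorbing winning state, with a probability that depends on the action sequence, or else to an absorbing losing state. All unused states are absorbing. The reward is $1-\gamma$ at the winning state and zero elsewhere. The return is thus $\gamma^t$ times the probability of winning.

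\begin{lemma}\label{lem:needle}
If $T\rho^2\ge C$, there are a corridor of length $t$, a number $Q\ge e^{16}$, and a random pair $(h^\theta,A_\theta)$ with the following properties. The policy $h^\theta\in B(0,\rho)$ produces an action sequence in $A_\theta$ with probability at least $3/4$. Every fixed sequence belongs to $A_\theta$ with probability at most $1/Q$ over $\theta$. Moreover, $Q\gamma^{4t}\ge\Lambda(c\rho)$ and $\gamma^t\ge1/\Lambda(\rho)$.
\end{lemma}
\begin{proof}
Put $x=T\rho^2$, $c_1=e^{-33}/9$, and $\mathcal M(z)=\max_kV_kz^k/k!$. Since $V_1=1$, for $z\ge1$ the maximum is attained at some $k\ge1$. Hence $\mathcal M(Az)\ge A\mathcal M(z)$ for $A,z\ge1$. Also $\calV(z)\le2\mathcal M(2z)$. Choosing $480ec^2=c_1$ and $C=1/(120c^2)$, we obtain $\mathcal M(c_1x)^{p/2}\ge\Lambda(c\rho)$.

Let $k\ge1$ attain $\mathcal M(c_1x)$, and let $\bar s_1,\dots,\bar s_k$ attain $V_k$. Set $m=\lceil pT\rceil$, $t=km$ and $D=kp$. Place $m$ of the sets $O_l$ near each $\bar s_j$, so close that policies in $B(0,\rho)$ differ there from their value at $\bar s_j$ by at most $t^{-1/2}$. Let block $j$ of $\bar a\in\R^D$ be the sum of the corresponding actions divided by $\sqrt m$.

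Under $h\in B(0,\rho)$, the vector $\bar a$ equals $\sqrt m\,(h(\bar s_j))_j$, plus a standard Gaussian vector, plus an error of norm at most $1$. As $h$ varies, the first term fills an ellipsoid whose volume is $(m\rho^2)^{D/2}V_k^{p/2}$ times that of the unit ball. Draw $\theta$ uniformly from it, let $h^\theta$ be its preimage of least norm, and put $A_\theta=\{|\bar a-\theta|\le3\sqrt D\}$. Markov's inequality gives the probability $3/4$. Comparing volumes gives the second property with
\[
Q=\big(m\rho^2/(9D)\big)^{D/2}V_k^{p/2}\ge e^{16D}\mathcal M(c_1x)^{p/2},
\]
where we used $m\ge pT$ and $k^k\le e^kk!$.

Finally, $\log(1/\gamma)\le2/T$ and $m\le2pT$ give $\gamma^t\ge e^{-4D}$. The remaining claims follow from this and from $e^{8k}\le\mathcal M(e^8c_1x)\le\calV(60x)$.
\end{proof}

For part 1, take $\rho=R+\epsilon$ and put all tasks in $N'=1$ group. For part 2, take $\rho=\epsilon$ and $N'=N$ groups of one task. Tasks in a group are identical.

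Each group $i$ independently draws $\theta_i$ and is \emph{active} with probability $1/2$. An active group wins with probability $1/2+\Delta\mathbf 1_{A_{\theta_i}}$, where $\Delta=32\alpha/\gamma^t\le1/4$. An inactive group wins with probability $1/2$. The policies $h^{\theta_i}$ are feasible, with center $Rh^{\theta_1}/(R+\epsilon)$ in part 1 and center $0$ in part 2.

Let $x_i$ be the probability of $A_{\theta_i}$ under the returned policy, averaged within group $i$. Put
\[
Z=\frac1{N'}\sum_{i\text{ active}}(3/4-x_i).
\]
Always $Z\le3/4$, and success implies $Z\le1/32$. Hence $\E Z\le7/32$, which means that $\avg_i\E[x_i\mid i\text{ active}]\ge5/16$. When $i$ is inactive, the observations are independent of $\theta_i$, so $\E[x_i\mid i\text{ inactive}]\le1/Q\le1/16$.

Compare the joint laws of $\theta_i$ and the transcript when $i$ is inactive and when it is active. Only final transitions in $A_{\theta_i}$ differ, and each contributes at most $4\Delta^2$ to the Kullback--Leibler divergence. If group $i$ receives $n_i$ queries, the divergence is at most
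\[
4\Delta^2\,\E[n_i\mid i\text{ inactive}]/Q\le8\Delta^2\,\E[n_i]/Q .
\]
Pinsker's and Jensen's inequalities give $1/4\le\sqrt{4\Delta^2n/(N'Q)}$. Therefore $n\ge N'Q\gamma^{2t}/(2^{16}\alpha^2)$, and Lemma~\ref{lem:needle} finishes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rough}}\label{app:rough}

Let $\calS$ be a finite union of disjoint closed intervals. Let $\kappa(s,s')$ be $1$ within an interval and $0$ otherwise. A policy is then a Euclidean vector with one coordinate per interval. We use $\lceil TR^2\rceil$ \emph{coarse} and $3d$ \emph{fine} coordinates. The coarse ones select one of many cells. In one cell only, the fine ones can satisfy a hidden system of parity equations.

\emph{Cells.} Apply Lemma~\ref{lem:needle} to the coarse intervals with $\rho=R/32$. Since $V_k=1$ for $k\le TR^2$, we get $Q\gamma^{4t}\ge e^{cTR^2}$.

Draw $\lfloor Q/8\rfloor$ independent values of $\theta$, and remove from each $A_\theta$ its intersection with the others. In expectation, what remains has probability at least $5/8$ under $h^\theta$. For some draw, a quarter of the sets thus retain probability at least $1/2$. We obtain $J\ge Q/64$ disjoint sets of action sequences, called cells. If $\pi_j(w)$ is the probability of cell $j$ under the coarse vector $w$, then $\pi_j(w_j)\ge1/2$ for some $\|w_j\|\le R/32$.

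\emph{Parities.} Split the fine coordinates into three groups of size $d$, and let $m=2048d$. Give each index $i\le m$ a triple $S_i$ with one coordinate from each group, using three independent, uniformly random $2048$-to-one maps. Call a set of indices \emph{even} if its triples cover every coordinate an even number of times.

An even set has even size $s$ and meets at most $s/2$ coordinates of each group. For $s\le2d$, a given set does so in one group with probability at most
\[
\binom d{s/2}\Big(\frac s{2d}\Big)^s\le\Big(\frac{es}{2d}\Big)^{s/2}.
\]
The expected number of even sets of size $s$ is thus at most $(em/s)^s(es/(2d))^{3s/2}=(C\sqrt{s/d})^s$. For a small universal $c_2$, these bounds sum to less than one over $1\le s\le c_2m$. Fix triples with no nonempty even set of size at most $c_2m$. For a sign vector $x$, let $\chi_i(x)=\prod_{l\in S_i}x_l$.

\emph{Tasks.} Prototype task $i\le m$ follows the coarse corridor and then visits each interval $l\in S_i$ twice, receiving actions $a_l,a_l'$. If the coarse actions fall in cell $j$, it wins with probability
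\[
\frac12+\frac A3\sum_{l\in S_i}\sgn(a_la_l')+\Delta z_{ji}\prod_{l\in S_i}\sgn(a_l).
\]
The last term is absent if they fall in no cell. The signs $z_{ji}$ are independent and uniform, except in one uniformly chosen cell $j^\star$. There $z_{j^\star i}=\chi_i(x^\star)$ for a uniform sign vector $x^\star$. Copy each prototype $\lfloor N/m\rfloor$ times, and give the remaining tasks zero reward.

Let $\psi(x)=\E\sgn(x+n_0)$, $c_f=(\psi^2)'(3^{-1/2})$ and $c_P=\psi(3^{-1/2})^3$. Set
\begin{gather*}
\eta=\frac1{48},\qquad\xi=\frac R{\sqrt{3d}},\qquad\Delta=\frac{64\alpha}{c_P\gamma^{t+6}},\qquad A=\frac{c_P\Delta}{\eta c_f\xi},\\
d=\lfloor c\min\{N,\gamma^{2t}\alpha^{-2}\}\rfloor .
\end{gather*}
For small $c$ and $\alpha_0$, we have $m\le N$ and $A,\Delta\le1/8$. We can make $d$ as large as needed through $N_0$ and $\alpha_0$. By Hoeffding's inequality and a union bound over at most $8^dJ$ pairs, with probability at least $0.99$,
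\begin{equation}\label{eq:decoy}
|\avg_iz_{ji}\chi_i(x)|\le1/16\quad\text{for all }x\text{ and all }j\ne j^\star .
\end{equation}

\emph{Value of a center.} Put $\omega_i(w)=\sum_j\pi_j(w)z_{ji}$. It is bounded by $1$ and, as in \eqref{eq:lip}, is $\sqrt t$-Lipschitz. At a policy with coarse part $w$ and fine part $u\in\R^3$ on $S_i$, prototype $i$ has return
\[
\gamma^{t+6}\Big(\tfrac12+A\big[f(u)+b\,\omega_i(w)P(u)\big]\Big),
\]
where $f(u)=\frac13\sum_l\psi(u_l)^2$, $P(u)=\prod_l\psi(u_l)$ and $b=\Delta/A$.

The function $x\mapsto\psi(\sqrt x)^2$ is strictly increasing and strictly concave, because $\psi'(x)$ and $\psi(x)/x$ are positive and decreasing for $x>0$. Over the unit ball, $f$ therefore attains its maximum $f^\star$ exactly at the points with fine part $y/\sqrt3$, $y\in\{\pm1\}^3$, and all other coordinates zero. The maximum of the bracket over the unit ball around $(w,u)$ is then
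\begin{equation}\label{eq:danskin}
f^\star+\max_y\Big\{\frac{c_f}3y^\top u+c_Pb\,y_1y_2y_3\,\omega_i(w)\Big\}+o(|u|+b).
\end{equation}
Indeed, these eight displacements give the lower bound. As $(u,b)\to0$, every optimal displacement approaches one of them, and a first-order expansion there gives the upper bound. The remainder is uniform in $w$, $z$ and $d$, and is globally $O(|u|+b)$. For each $\eta'>0$, it is therefore at most $\eta'(|u|+b)+C_{\eta',t}(|u|^2+b^2)$ in absolute value.

Write a center in $B(0,R)$ as $g=(w,\xi v)$, so that $\avg_lv_l^2\le1$. Every coordinate lies in equally many triples. Averaging \eqref{eq:danskin} thus gives, uniformly as $d\to\infty$,
\begin{align*}
G(g)&=\text{const}+\lambda\,[\Gamma(g)+o(1)],\\
\Gamma(g)&=\avg_i\max_y\big\{y^\top v_{S_i}/3+\eta\,y_1y_2y_3\,\omega_i(w)\big\}.
\end{align*}
Here $\lambda\ge32\alpha/\eta$, since at least half of the tasks are copies of prototypes.

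Assume \eqref{eq:decoy}. The center with $w=w_{j^\star}$ and $v=\sqrt{1-2^{-10}}\,x^\star$ lies in $B(0,R)$, and has
\[
\Gamma\ge1-2^{-10}+\eta(1/2-1/16)\ge1+6\eta/16 .
\]
For any center, let $\phi$ be the fraction of coordinates with $|v_l|<3\eta$. If $S_i$ contains none of them, then $y=\sgn v_{S_i}$ is optimal. Otherwise this choice loses at most $2\eta$, and this concerns at most a fraction $3\phi$ of the prototypes. Also,
\[
\avg_l|v_l|\le1-\tfrac12\avg_l(1-|v_l|)^2\le1-\phi/8 .
\]
Since $6\eta=1/8$, we obtain $\Gamma(g)\le1+\eta(\pi_{j^\star}(w)+1/16)$.

For large $d$, a successful output has $\Gamma(g)\ge1+5\eta/16$, hence $\pi_{j^\star}(w)\ge1/4$. The learner can thus name a list of at most four cells that contains $j^\star$ with probability at least $0.74$.

\emph{Information.} Let $\mathbb P_0$ be the law of the transcript when all signs $z_{ji}$ are independent and uniform. Let $\mathbb P_j$ be its law when $j^\star=j$. Each query involves at most one sign. Under $\mathbb P_0$, the signs therefore remain independent given the transcript. Call their conditional means $\mu_{ji}$.

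A query reveals at most $5\Delta^2$ nats about the signs, because it shifts a known probability in $[3/8,5/8]$ by at most $\Delta$. Pinsker's inequality then gives $\E_0\sum_{j,i}\mu_{ji}^2\le10\Delta^2n$. Moreover,
\[
\frac{d\mathbb P_j}{d\mathbb P_0}=\avg_x\prod_i\big(1+\mu_{ji}\chi_i(x)\big)=\sum_{I\text{ even}}\ \prod_{i\in I}\mu_{ji}.
\]
The empty set contributes $1$. Sets of size $s>c_2m$ contribute at most $(e\sum_i|\mu_{ji}|/s)^s$ in absolute value. The ratio is thus at least $0.9$ whenever $\sum_i|\mu_{ji}|\le c_2m/(20e)$.

Suppose that $n\le cJm/\Delta^2$ for a small $c$. By Cauchy--Schwarz and Markov's inequality, the last condition fails with $\mathbb P_0$-probability at most $0.1$ on average over $j$. The average total variation distance between $\mathbb P_j$ and $\mathbb P_0$ is then at most $0.2$. The list contains $j^\star$ with probability at most $4/J+0.2<0.74$, a contradiction. Hence
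\[
n\ge cJm/\Delta^2\ge c\,Q\gamma^{4t}\min\{N,\alpha^{-2}\}/\alpha^2,
\]
which proves the theorem.\hfill$\square$

\end{document}
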